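# Faster exact fit of a point set by polyhedral circles and spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** Given n weighted points in $\mathbb R^d$ and two fixed polyhedral norms $k_1,k_2$, we seek a translated and scaled unit sphere of $k_1$ that minimizes the weighted sum of its $k_2$-distances to the points. Körner, Brimberg, Juel and Schöbel solved the planar problem with $O(n^4)$ operations. We reduce this to $O(n^3)$ for all such norms. If the unit ball of $k_1$ is circumscribed about a ball of $k_2$, as it is for equal norms, we reduce it to $O(n^2\log^4n)$. In every fixed dimension $d\ge2$ the bounds are $O(n^{d+1})$ and $O(n^d\log^{d+2}n)$. The set of optimal solutions has $O(n^{d+1})$ and $O(n^d)$ components, respectively, and suitable norms attain both orders. Lowering the exponent of either running time by an amount independent of the norms would solve Max-q-SAT with an exponential saving independent of q.

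**Keywords** Circle location · Minisum · Polyhedral norms · D.c. decomposition · Computational complexity

**Mathematics Subject Classification** 90B85 · 90C26 · 68U05 · 68Q25

## 1 Introduction

The minisum circle location problem asks for a circle whose total weighted distance to given points is as small as possible. Circle location models are used to assess roundness [5] and to plan ring-shaped transport lines. The Euclidean minisum problem is studied by Brimberg et al. [4] in the plane and by Nievergelt [13] in higher dimensions. Har-Peled [7] gives an approximation scheme for it.

In Brimberg et al. [2] one arbitrary norm defines both the circle and the distance; for higher dimensions see [8, 10]. Körner, Brimberg, Juel and Schöbel [9] use a norm $k_1$ for the circle and a second norm $k_2$ for the distance. For polyhedral norms in the plane with s and t fundamental directions, they construct a finite dominating set (FDS) of size $O((nst)^3)$. Their Theorem 3 concludes that $O(n^4)$ operations suffice for fixed norms. They single out the pair $k_1=\ell_\infty$, $k_2=\ell_1$ because of its use in position sensing, and rectangles are considered further in [3]. We know of no earlier bound below $O(n^4)$ that covers all polyhedral pairs, and of no subcubic bound that covers all equal polyhedral norms.

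Here we improve the bound of [9] and extend it to every fixed dimension. We call a pair of polyhedral norms *tangential* if some ball of $k_2$ lies in the unit ball of $k_1$ and touches all its facets. Equal norms and the pair $(\ell_\infty,\ell_1)$ are tangential. For fixed norms we obtain the following deterministic bounds, with no assumption on the positions of the points or on their positive weights.

| Polyhedral norms | Plane, [9] | Plane, this paper | $\mathbb R^d$, this paper |
|---|---|---|---|
| any pair | $O(n^4)$ | $O(n^3)$ | $O(n^{d+1})$ |
| tangential pair | $O(n^4)$ | $O(n^2\log^4n)$ | $O(n^d\log^{d+2}n)$ |

We also shrink the planar FDS to $O(n^3(s+t)^3)$ points.

The first row follows from a formula for the distance and the standard technique of scanning the lines of an arrangement. The second row avoids enumerating the FDS. We write the objective as a difference of convex functions (d.c.), and show that for tangential pairs the subtracted function is linear in the radius. This leaves $O(n^d)$ convex problems, each solvable in polylogarithmic time. The use of d.c. bounds for round norms is suggested in the conclusion of [9]. Solving one convex problem per affine piece is a known principle related to Toland–Singer duality; see Löhne and Wagner [11] for its use in location problems.

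The number of convex problems cannot be reduced in general, and the tangential condition cannot be dropped. We prove this by showing that the problem can simulate a sum of piecewise linear functions of prescribed linear forms in $d+1$ variables, or in d variables when the norms are equal.

Section 2 fixes the notation. Section 3 derives the distance formula, and Sect. 4 applies it to the optimal solutions. The algorithms are given in Sect. 5 and the lower bounds in Sect. 6. Section 7 lists open questions.

## 2 Problem statement and notation

Let $d\ge2$, and let $A_1,\dots,A_n\in\mathbb R^d$, $n\ge2$, be fixed points with weights $w_i>0$. Let $k_1,k_2$ be norms whose unit balls $B_1,B_2$ are polytopes. In the plane, s and t denote their numbers of vertices. For $z=(X,r)$ with $r\ge0$ put

$$C(z)=\{Y:k_1(Y-X)=r\},\qquad f_A(z)=\min_{Y\in C(z)}k_2(A-Y).$$

We abbreviate a subscript $A_i$ to $i$. The problem is

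$$\min_{X\in\mathbb R^d,\ r\ge0}\ f(X,r)=\sum_{i=1}^nw_if_i(X,r).\tag{GP}$$

We count arithmetic operations and comparisons. The dimension is fixed, and so are the norms unless their size appears in a bound.

Let $k_1^\circ,k_2^\circ$ be the dual norms, let $B_2^\circ$ be the unit ball of $k_2^\circ$, and let $|\cdot|$ be the Euclidean norm. We use two finite sets of vectors.

- $V$ consists of the outer facet normals $u$ of $B_1$, scaled so that $k_2^\circ(u)=1$.
- $U$ consists of the vertices of the polytopes $B_2^\circ\cap N_E$. Here $E$ runs through the vertices of $B_1$, and $N_E=\{u:\langle u,E\rangle=k_1^\circ(u)\}$.

The cones $N_E$ are pointed and cover $\mathbb R^d$, and their edges are spanned by the facet normals. Hence $V\cup\{0\}\subseteq U$. In the plane, $U$ consists of $0$, the elements of $V$ and the vertices of $B_2^\circ$, so $|U|\le s+t+1$.

The pair $(k_1,k_2)$ is *tangential* if $k_1^\circ$ has a constant value $c$ on $V$. Equivalently, $cB_2$ lies in $B_1$ and touches every facet.

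*Example 1* Equal norms are tangential with $c=1$. A pair is also tangential if $k_1\in\{\ell_1,\ell_\infty\}$ and $k_2$ is invariant under permutations and sign changes of the coordinates, since these maps act transitively on the facets of $B_1$.

## 3 Point-sphere distance

For $u,A\in\mathbb R^d$ and $z=(X,r)\in\mathbb R^{d+1}$ define

$$h_u(z)=\langle u,X\rangle+rk_1^\circ(u),\qquad g_{A,u}(z)=\langle u,A\rangle-h_u(z),$$

$$D_A(z)=\max_{u\in U}g_{A,u}(z),\qquad S_A(z)=\max_{u\in V}g_{A,u}(z).$$

Both maxima are convex in $z$, and $D_A\ge\max\{S_A,0\}$. The following formula makes explicit the convex and concave behavior found in [9, Lemma 2].

**Lemma 1** *Let $r\ge0$. If $S_A(z)>0$, then $f_A(z)=D_A(z)$. Otherwise $D_A(z)=0$ and $f_A(z)=-S_A(z)$. Consequently $f_A(z)\ge|S_A(z)|$ and*

$$f_A=D_A+\max\{S_A,0\}-S_A.\tag{1}$$

*Proof* The ball $K=X+rB_1$ has support function $u\mapsto h_u(z)$. Thus $A\in K$ if and only if $S_A(z)\le0$. By the minimax theorem,

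$$\min_{Y\in K}k_2(A-Y)=\max_{u\in B_2^\circ}\min_{Y\in K}\langle u,A-Y\rangle=\max_{u\in B_2^\circ}g_{A,u}(z).$$

The last expression equals $D_A(z)$, because $g_{A,u}(z)$ is linear in $u$ on each $N_E$. If $A\notin K$, its nearest points in $K$ lie on $C(z)$, which proves the first claim.

If $A\in K$, then $D_A(z)=0$, and $f_A(z)$ is the largest $\nu$ with $A+\nu B_2\subseteq K$. This inclusion means $\langle u,A\rangle+\nu\le h_u(z)$ for all $u\in V$, that is, $\nu\le-S_A(z)$. □

*Example 2* Let $d=2$, $k_1=\ell_\infty$, $k_2=\ell_1$, $A=(a,b)$ and $X=(x,y)$. Then $U=\{-1,0,1\}^2$ and

$$D_A=\max\{|a-x|-r,0\}+\max\{|b-y|-r,0\},\qquad S_A=\ell_\infty(A-X)-r.$$

We use (1) to define $f_A$ and $f$ for negative $r$ as well. On all of $\mathbb R^{d+1}$ we then have $f\ge0$ and

$$f=P-Q,\qquad P=\sum_iw_i\big(D_i+\max\{S_i,0\}\big),\qquad Q=\sum_iw_iS_i,\tag{2}$$

where $P$ and $Q$ are convex. The extension creates no new minimizers.

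**Lemma 2** *If $r<0$, then $f(X,r)>f(X,0)$.*

*Proof* Since $V=-V$, we have $S_i(X,0)\ge0$. Hence $f_i(X,0)=D_i(X,0)=g_{i,u}(X,0)$ for some $u\in U\setminus\{0\}$. For this $u$ we get $f_i(X,r)\ge g_{i,u}(X,r)>g_{i,u}(X,0)$. □

## 4 Structure of optimal solutions

Let $\Lambda$ be the set of linear forms $h_u-h_{u'}$ with distinct $u,u'\in U$. For $\Lambda'\subseteq\Lambda$, let $\mathcal H(\Lambda')$ be the arrangement of the hyperplanes

$$\{z:\lambda(z)=\lambda(A_i,0)\},\qquad \lambda\in\Lambda',\ i=1,\dots,n.$$

For $\lambda=h_u-h_{u'}$ this hyperplane is the set where $g_{i,u}=g_{i,u'}$. By a *cell* we mean a closed full-dimensional cell. Thus $D_i$, $P$ and $Q$ are affine on each cell of $\mathcal H(\Lambda)$.

For $d\ge3$ put $\Lambda_0=\Lambda$. In the plane, number the nonzero elements $u_1,u_2,\dots$ of $U$ cyclically, and let $\Lambda_0$ consist of the at most $2(s+t)$ forms $h_{u_j}$ and $h_{u_j}-h_{u_{j+1}}$. Let $\mathcal T$ be the subdivision of the half-space $r\ge0$ by $\mathcal H(\Lambda_0)$.

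The forms $h_u$, $u\in V$, belong to $\Lambda_0$. They span the dual of $\mathbb R^{d+1}$, because $V$ spans $\mathbb R^d$ and $h_u+h_{-u}$ is a positive multiple of $r$. Therefore no cell contains a line.

**Lemma 3** *Each $D_i$ is affine on each cell of $\mathcal T$.*

*Proof* Only $d=2$ needs an argument. In the interior of a cell, the functions $g_{i,u_j}$ and $g_{i,u_j}-g_{i,u_{j+1}}$ have constant nonzero signs. If all $g_{i,u_j}$ are negative, then $D_i=0$ on the cell.

Otherwise choose $u_j$ attaining $D_i$ at one interior point. At every interior point $z$, the value $g_{i,u_j}(z)$ exceeds $0$ and $g_{i,u_{j\pm1}}(z)$. The concave function $u\mapsto g_{i,u}(z)$ is linear on the two triangles $\operatorname{conv}\{0,u_j,u_{j\pm1}\}$, which together form a neighborhood of $u_j$ in $B_2^\circ$. So $u_j$ is a local, and hence a global, maximizer on $B_2^\circ$. Thus $D_i=g_{i,u_j}$ on the cell. □

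**Theorem 1** *Some vertex of $\mathcal T$ is optimal for (GP). There are $O(n^{d+1})$ vertices, and in the plane there are $O(n^3(s+t)^3)$.*

*Proof* Consider a cell of $\mathcal T$. If $D_i$ vanishes on it, then $f_i=-S_i$ is concave there. Otherwise the nonnegative affine function $D_i$ is positive in the interior, so $f_i=D_i$ on the cell by Lemma 1 and continuity. Hence $f$ is concave on every cell.

A concave function that is bounded below on a polyhedron containing no line attains its minimum at a vertex [15, Corollary 32.3.4]. Finally, each vertex is determined by $d+1$ of at most $n|\Lambda_0|+1$ hyperplanes. □

This argument follows the approach of [9] and divides (GP) into concave problems. A division into convex problems is smaller when the pair is tangential.

**Theorem 2** *There is a set $\Psi$ of $O(n^{d+1})$ affine functions such that*

$$f=\min_{\psi\in\Psi}(P-\psi)\quad\text{on }\mathbb R^{d+1}.\tag{3}$$

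*For a tangential pair, $O(n^d)$ functions suffice. The set of optimal solutions is a union of at most $|\Psi|$ convex polyhedra.*

*Proof* Suppose that $Q$ is affine on each cell of an arrangement. Being convex, $Q$ is the maximum of these affine pieces, and (3) follows from (2). In general we use $\mathcal H(\Lambda)$, which has $O(n^{d+1})$ cells.

For a tangential pair,

$$Q(X,r)=\sum_iw_i\max_{u\in V}\langle u,A_i-X\rangle-cr\sum_iw_i.$$

Let $\mathcal H'$ be the arrangement in $\mathbb R^d$ of the hyperplanes $\langle u-u',X-A_i\rangle=0$, where $u,u'\in V$ are distinct. It has $O(n^d)$ cells $Z$, and $Q$ is affine on each $Z\times\mathbb R$.

In both cases the optimal set is the union of the polyhedra $\{z:P(z)-\psi(z)\le\min f\}$. □

## 5 Solution methods

### Arbitrary polyhedral pairs

For each $\lambda\in\Lambda$ we first sort the fixed points by $\lambda(A_i,0)$ and store their ranks. This takes $O(|U|^2n\log n)$ operations.

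**Lemma 4** *After this preparation, $f$ can be minimized on any line with $O(n|U|\log|U|)$ operations.*

*Proof* Write the line as $z_0+\tau e$. Each of $D_i$, $\max\{S_i,0\}$ and $S_i$ is the upper envelope of at most $|U|$ affine functions of $\tau$. It has fewer than $|U|$ breakpoints, which can be computed with $O(|U|\log|U|)$ operations. With each breakpoint we record the change it causes in the slope of $f$.

A breakpoint between $g_{i,u}$ and $g_{i,u'}$ lies at

$$\tau=\frac{\lambda(A_i,0)-\lambda(z_0)}{\lambda(e)},\qquad\lambda=h_u-h_{u'},\quad\lambda(e)\ne0.$$

We radix sort the breakpoints by $u$, $u'$ and the stored rank of $i$. This takes $O(n|U|)$ operations and gives at most $|U|^2$ lists, each monotone in $\tau$. Merging the lists takes $O(n|U|\log|U|)$ operations. One pass from left to right then evaluates $f$ at all breakpoints. Since $f\ge0$, its minimum is attained at a breakpoint, unless there is none and $f$ is constant. □

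**Theorem 3** *For fixed polyhedral norms on $\mathbb R^d$, Problem (GP) can be solved with $O(n^{d+1})$ operations and $O(n)$ storage. In the plane, $O(n^3(s+t)^3\log(s+t))$ operations suffice when the norms are part of the input.*

*Proof* Every vertex of $\mathcal T$ lies on a line in which $d$ of the defining hyperplanes meet. We apply Lemma 4 to these $O((n|\Lambda_0|)^d)$ lines, one at a time. By Theorem 1 and Lemma 2, the best point found is optimal for (GP). In the plane, $U$, $V$ and the forms $h_u$ can be computed with $O((s+t)^2)$ operations. □

### Tangential pairs

The convex problems in (3) are unconstrained and differ only by affine terms, so one data structure serves them all. The reduction to $d$ inequalities in the next lemma uses a known identity for indicator functions of half-spaces; compare [16].

**Lemma 5** *Fix a finite set of vectors in $\mathbb R^d$. After $O(n^d)$ operations, the following query takes $O(\log n)$ operations. Given $O(1)$ inequalities $\langle v_j,Y\rangle\ge\beta_j$ or $\langle v_j,Y\rangle>\beta_j$, with each $v_j$ in the fixed set, return the sum of $w_i(1,A_i)$ over the points $A_i$ that satisfy all of them.*

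*Proof* Sort the points by $\langle v,A_i\rangle$ for each vector $v$ in the set. An inequality selects a final segment of one of these lists, which is found by binary search. For every $d$-tuple of vectors, build the table of $(n+1)^d$ cumulative sums indexed by the ranks. These tables answer all queries with at most $d$ inequalities.

For a larger query, move each $\beta_j$ so that no fixed point gives equality and the selected points stay the same. Take $d+1$ of the inequalities, with indicator functions $\chi_0,\dots,\chi_d$. Choose a nontrivial relation $\sum\alpha_jv_j=0$, with its sign such that $\sum\alpha_j\beta_j\ge0$. On the fixed points,

$$\prod_{\alpha_j\ge0}\chi_j\prod_{\alpha_j<0}(1-\chi_j)=0,$$

since a point with product $1$ would give $0=\sum\alpha_j\langle v_j,A_i\rangle>\sum\alpha_j\beta_j$. Expanding this identity expresses $\chi_0\cdots\chi_d$ as a signed sum of shorter products. By repeating the step we reduce the query to $O(1)$ queries with at most $d$ inequalities. □

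**Lemma 6** *After $O(n^d)$ operations, the following takes $O(\log n)$ operations for any $z,e\in\mathbb R^{d+1}$: find affine minorants of $P$ and $Q$ that agree with them at $z+\epsilon e$ for all sufficiently small $\epsilon\ge0$. In particular, this gives the directional derivative $P'(z;e)$.*

*Proof* By (2) it suffices to treat $\sum_iw_i\max_{u\in U'}g_{i,u}$, where $U'$ is $U$, $V\cup\{0\}$ or $V$. Order $U'$ by nondecreasing $h_u(e)$, and assign $i$ to the first $u$ that maximizes $g_{i,u}(z)$. This $u$ is also a maximizer at $z+\epsilon e$ for small $\epsilon\ge0$.

The points assigned to $u$ are described by $|U'|-1$ weak or strict inequalities with normals $u-u'$. Lemma 5 gives their sums $\sum w_i$ and $\sum w_iA_i$, which determine the affine function $\sum w_ig_{i,u}$. Adding these functions over $u$ gives the minorant. □

We solve the convex problems by a nested search in the manner of Megiddo [12].

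**Lemma 7** *After the preparations above, a minimizer of $G=P-\psi$ can be found with $O(\log^{d+2}n)$ operations for each $\psi\in\Psi$.*

*Proof* The function $G$ is convex, satisfies $G\ge f\ge0$, and is affine on the cells of $\mathcal H(\Lambda)$. Let $L$ be $\mathbb R^{d+1}$ or a nonempty intersection of hyperplanes of $\mathcal H(\Lambda)$. We show by induction on $j=\dim L$ that $G$ can be minimized on $L$ with $O(\log^jn)$ calls to Lemma 6. The case $j=0$ is trivial.

Let $j\ge1$, let $L_0$ be the direction space of $L$, and let $\Lambda_L$ consist of the forms in $\Lambda$ that do not vanish on $L_0$. Their kernels cut $L_0$ into pointed cones. Let $\mathcal E$ contain a generator of each edge of these cones. There are $O(1)$ possible spaces $L_0$, so the sets $\mathcal E$ have constant size and can be computed in advance.

For $z\in L$, the derivative $G'(z;\cdot)$ is linear on each cone. Indeed, near $z$, no difference $g_{i,u}-g_{i,u'}$ changes sign on the cone translated to $z$. Therefore $z$ minimizes $G$ on $L$ if and only if $G'(z;e)\ge0$ for all $e\in\mathcal E$.

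To *test* a hyperplane $H$ of $\mathcal H(\Lambda_L)$, compute a minimizer $z$ on $L\cap H$ by induction. If $z$ passes the criterion just given, stop. Otherwise some $e\in\mathcal E$ has $G'(z;e)<0$. This direction is not parallel to $H$, by the choice of $z$. Every minimizer $z^*$ on $L$ then lies strictly on the side of $H$ to which $e$ points. If it did not, the segment from $z+\epsilon e$ to $z^*$ would meet $L\cap H$ in a point of value less than $G(z)$.

For each $\lambda\in\Lambda_L$, run a binary search with this test over the $n$ parallel hyperplanes belonging to $\lambda$. The cells induced on $L$ contain no line, so some minimizer on $L$ is a vertex of one of them. It therefore lies on a hyperplane of $\mathcal H(\Lambda_L)$. No test discards that hyperplane, and testing it causes a stop. Thus a minimizer is found within $O(\log n)$ tests, which completes the induction. Taking $j=d+1$ proves the lemma. □

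For a tangential pair we arrive at the following method.

1. Sort the points and build the tables of Lemma 6.
2. List the affine pieces $\psi$ of $Q$.
3. Minimize each $P-\psi$ by Lemma 7, and return the point with the smallest of these minimum values.

**Theorem 4** *For a fixed tangential pair of polyhedral norms on $\mathbb R^d$, Problem (GP) can be solved with $O(n^d\log^{d+2}n)$ operations and $O(n^d)$ storage. In the plane this is $O(n^2\log^4n)$ operations.*

*Proof* Correctness follows from (3) and Lemma 2. It remains to carry out Step 2.

The hyperplanes $\langle u-u',\cdot\rangle=0$ with distinct $u,u'\in V$ cut $\mathbb R^d$ into $O(1)$ cones. Choose a vector $e$ in the interior of each. List the vertices $X_0$ of $\mathcal H'$ by trying all $d$-tuples of its hyperplanes. For every pair $(X_0,e)$, the point $X_0+\epsilon e$ lies in the interior of a cell for small $\epsilon>0$. Every cell arises in this way, because it has a vertex and its tangent cone there is a union of the cones above.

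Apply Lemma 6 to $(X_0,0)$ and $(e,0)$. The resulting minorant touches $Q$ at a point near which $Q$ is affine, so it is the piece belonging to that cell. We obtain a list of $O(n^d)$ functions that contains all pieces, and Lemma 7 gives the bound. □

## 6 Lower bounds

### Simulating sums of univariate functions

Let $\kappa\in\{d,d+1\}$. Fix finitely many pairwise nonproportional integer linear forms $\lambda_a$ on $\mathbb R^\kappa$, including the coordinate forms. We construct two norms that depend only on these forms.

First we choose a rational linear surjection $\pi:\mathbb R^{d+1}\to\mathbb R^\kappa$ and write

$$\lambda_a(\pi(X,r))=\langle v_a,X\rangle+\gamma_ar.$$

For $\kappa=d$ take $\pi(X,r)=X$, so that $\gamma_a=0$. For $\kappa=d+1\ge3$, take a rational form $\omega$ outside all the planes $\operatorname{span}(\lambda_a,\lambda_{a'})$ and a rational isomorphism $T$ that maps $\mathbb R^d\times\{0\}$ onto $\ker\omega$. Put $\pi(X,r)=T(X,\eta r)$ with a rational $\eta>0$. In both cases the $v_a$ are pairwise linearly independent and span $\mathbb R^d$. They do not depend on $\eta$, and $\gamma_a\to0$ as $\eta\to0$.

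Choose pairwise nonparallel rational vectors $p_a\perp v_a$, and set

$$F_a=p_a/|p_a|^2,\qquad E_a=F_a+\gamma_av_a/|v_a|^2.$$

If all $|p_a|$ are close to $1$ and $\eta$ is small, then $|\langle p_{a'},F_a\rangle|<1$ and $|\langle p_{a'},E_a\rangle|<1$ for $a'\ne a$.

Let $J$ be the set of triples $j=(a,\sigma,\sigma')$ with $\sigma,\sigma'\in\{\pm1\}$, and write $a\pm$ for $(a,\pm1,1)$. For a small rational $\delta>0$ define

$$u_j=\sigma'(p_a+\sigma\delta v_a),\qquad c_j=1+\sigma\delta\gamma_a>0,\qquad F_j=\sigma'F_a,$$

$$k_1(Y)=\max_{j\in J}\langle u_j,Y\rangle/c_j,\qquad k_2(Y)=\max_{j\in J}\langle u_j,Y\rangle.$$

These are polyhedral norms, and they are equal if $\kappa=d$. For small $\delta$ we have

$$\langle u_j,F_a\rangle\le1,\qquad\langle u_j,E_a\rangle\le c_j,\tag{4}$$

and in each inequality equality holds exactly for $j=a\pm$. Hence $k_2(F_j)=\langle u_j,F_j\rangle=1$ and $k_2^\circ(u_j)=1$.

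For a small rational $\zeta>0$ put

$$Y_j=\sigma'\big(E_a+\sigma\zeta v_a-\delta\zeta|v_a|^2F_a\big).$$

Then $\langle u_j,Y_j\rangle=c_j$, and $\langle u_{j'},Y_j\rangle<c_{j'}$ for all $j'\ne j$. For $j'=(a,-\sigma,\sigma')$ the slack is $2\delta\zeta|v_a|^2$, and the other cases follow from (4) by symmetry and continuity. So every $j$ defines a facet of $B_1$, and we get $V=\{u_j\}$ and $k_1^\circ(u_j)=c_j$. With $h_j=h_{u_j}$ and $\bar h_a(X,r)=\langle p_a,X\rangle+r$, we have

$$h_{a\pm}(y)=\bar h_a(y)\pm\delta\lambda_a(\pi y).\tag{5}$$

Let $\theta>0$ be the smallest nonzero slack $c_j-\langle u_j,Y\rangle$, taken over all $j$ and all points $Y$ among the $E_a$ and $Y_{j'}$.

**Lemma 8** *There is a constant $C_0$ such that the following holds for $Z\in\mathbb R^d$, $y\in\mathbb R^{d+1}$, $R>C_0(|Z|+|y|)$ and $z=(0,R)+y$:*

$$f_{RY_j+Z}(z)=|\langle u_j,Z\rangle-h_j(y)|,\qquad f_{RE_a+Z}(z)=\Big|\max_\pm\big(\langle u_{a\pm},Z\rangle-h_{a\pm}(y)\big)\Big|.$$

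*Proof* Let $(Y,F)$ be $(Y_j,F_j)$ or $(E_a,F_a)$, and let $A=RY+Z$. Then

$$g_{A,u_{j'}}(z)=R\big(\langle u_{j'},Y\rangle-c_{j'}\big)+\langle u_{j'},Z\rangle-h_{j'}(y).\tag{6}$$

Call $j'$ active if the first term vanishes. For all other indices that term is at most $-\theta R$. If $C_0$ is large, the radius of $z$ is positive and $S=S_A(z)$ is the maximum over the active indices. We must show $f_A(z)=|S|$.

For $S\le0$ this is Lemma 1. For $S>0$, replace $A$ by $A-SF$. The active values drop by exactly $S$. The others remain negative if $C_0$ is large, since $S=O(|Z|+|y|)$. So $A-SF\in C(z)$ and $f_A(z)\le S$. Lemma 1 gives the reverse inequality. □

For a positive integer $M$, call a continuous piecewise linear function on $\mathbb R$ *$M$-simple* if its slopes are integers, its breakpoints lie in $\frac12\mathbb Z\cap[-M,M]$, and its two unbounded pieces are constant.

**Theorem 5** *Let $\Phi(\xi)=\sum_a\varphi_a(\lambda_a(\xi))$ with $M$-simple functions $\varphi_a$, and suppose that $\Phi$ has a global minimizer in $[-M,M]^\kappa$. With $O(M)$ operations one can construct an instance of (GP) for the norms above, a point $z_0$ and a number $\Gamma$ with these properties.*

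(i) *The instance has $O(M)$ fixed points, and $\min f=\Gamma+\delta\min\Phi$.*

(ii) *The map $z\mapsto\pi(z-z_0)$ sends optimal solutions to minimizers of $\Phi$. Every minimizer in $[-M,M]^\kappa$ is the image of an optimal solution.*

*Proof* Up to an additive constant, $\varphi_a(\tau)=\sum_b\alpha_{ab}|\tau-b|$, where $2\alpha_{ab}$ is the change of slope at $b$. We have $\sum_b\alpha_{ab}=0$. Put $\bar\alpha=\sum_{a,b}|\alpha_{ab}|$, and let $\|y\|=\max_j|h_j(y)|$, which is a norm on $\mathbb R^{d+1}$.

Choose the following constant integer multiples of $M$, in this order:

- $M_1$ such that the image of $\{\|y\|\le M_1\}$ under $\pi$ contains $[-M,M]^\kappa$;
- $M_2=(2|J|+2)M_1$;
- $M_3$ such that $M_3\ge|\bar h_a(y)|+\delta|\lambda_a(\pi y)-b|$ whenever $\|y\|\le M_2$ and $|b|\le M$;
- $R>2M_2/\theta$, so large that Lemma 8 applies to all the points below whenever $\|y\|\le M_2$.

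Let $z_0=(0,R)$. For each $\alpha_{ab}\ne0$ we create a *data point*

$$RE_a+\operatorname{sgn}(\alpha_{ab})M_3F_a+b\,v_a/|v_a|^2$$

of weight $|\alpha_{ab}|$. For each $j\in J$ we create two *anchors* $RY_j\pm M_1F_j$, each of weight $W=1+\lceil2M_3\bar\alpha/M_1\rceil$.

*Near $z_0$.* Let $z=z_0+y$ with $\|y\|\le M_2$. By Lemma 8 and (5), the distance of a data point is

$$M_3+\operatorname{sgn}(\alpha_{ab})\big(\delta|\lambda_a(\pi y)-b|-\bar h_a(y)\big)\in[0,2M_3].$$

The terms $\bar h_a(y)$ cancel in the weighted sum. The distances of the two anchors of $j$ add up to $2\max\{M_1,|h_j(y)|\}$. Hence, for a constant $\Gamma$ computable from the data,

$$f(z_0+y)=\Gamma+\delta\Phi(\pi y)+2W\sum_j\max\{|h_j(y)|-M_1,0\}.\tag{7}$$

*Location of the optimum.* Let $z=z_0+y$ be any optimal solution. Then

$$f(z)\le f(z_0)\le2M_3\bar\alpha+2|J|M_1W\le(2|J|+1)M_1W.$$

So every anchor is within distance $(2|J|+1)M_1$ of $C(z)$, and every point $RY_j$ is within distance $M_2$. Lemma 1 gives $|S_{RY_j}(z)|\le M_2$.

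We use (6) with $Z=0$, which holds for all $y$. The term $j'=j$ shows that $-h_j(y)\le M_2$ for every $j$. Each term with $j'\ne j$ is therefore at most $-\theta R+M_2<-M_2$. Since $S_{RY_j}(z)\ge-M_2$, it follows that $-h_j(y)\ge-M_2$ as well. Thus $\|y\|\le M_2$, and (7) holds at every optimal solution.

The last sum in (7) is nonnegative and vanishes for $\|y\|\le M_1$. Both claims now follow from the choice of $M_1$. □

The coordinates in this construction are $O(M)$, the weights are $O(1+\bar\alpha)$, and all of them have a common denominator that depends only on the forms. Our first application needs no complexity assumption.

**Theorem 6** *For every $d\ge2$ there is a fixed pair of polyhedral norms with arbitrarily large instances whose optimal set has $\Omega(n^{d+1})$ connected components. There is also a fixed pair of equal polyhedral norms for which this holds with $\Omega(n^d)$ components.*

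*Proof* Use only the $\kappa$ coordinate forms, each with the function

$$\varphi(\tau)=\min\{\operatorname{dist}(\tau,\{0,\dots,M-1\}),\tfrac12\}.$$

Then $n=\Theta(M)$. By Theorem 5(ii), a continuous map sends the optimal set onto the $M^\kappa$ points of $\{0,\dots,M-1\}^\kappa$. □

Both bounds of Theorem 2 are therefore sharp in the worst case. More generally, any exact representation of $f$ as a minimum of convex functions, even with convex constraints, needs this many functions on these instances.

### Running times

In weighted Max-q-SAT we are given clauses of at most $q$ literals over $N$ variables, here with positive integer weights at most $2^N$. The task is to find the least total weight of clauses violated by an assignment. Algorithms exponentially faster than $2^N$ for fixed $q$ were obtained recently [1, 6]. To our knowledge, no saving in the exponent that is independent of $q$ is known.

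We store assignments in the digits of integers, a common device in reductions from satisfiability; see for example [14]. A small proportion of the digit positions is left empty, so that one linear form can display all variables of a clause. The next lemma supplies these positions.

**Lemma 9** *Let $\kappa\ge2$, $q\ge1$ and $0<\beta_0<1$. There are a prime $m>\kappa$ and a set $H\subseteq\mathbb Z_m$ with $|H|\le\beta_0m$ that have the following property. For all $\nu_1,\dots,\nu_q\in\mathbb Z_m$, some $a\in\mathbb Z_m$ satisfies*

$$I_a:=\{\nu_l+ja:1\le l\le q,\ 0<|j|<\kappa\}\subseteq H.$$

*Proof* Put $\rho=2\kappa q$ and fix $\nu_1,\dots,\nu_q$. Each $I_a$ has at most $\rho$ elements. It meets $I_{a'}$ for at most $\rho^2$ values of $a'$, because an equation $\nu_l+ja=\nu_{l'}+j'a'$ determines $a'$. So at least $m/\rho^2$ of these sets are pairwise disjoint.

Put each residue into $H$ independently with probability $\beta_0/2$. The property fails for some tuple with probability at most $m^q(1-(\beta_0/2)^\rho)^{m/\rho^2}$, which tends to $0$ as $m$ grows. By Markov's inequality, $|H|>\beta_0m$ has probability at most $1/2$. □

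In the following theorem, time refers to a random access machine with words of $O(\log n)$ bits, and the data of (GP) are integers of $O(\log n)$ bits. For fixed rational norms, the bounds of Theorems 3 and 4 also hold in this model.

**Theorem 7** *Let $d\ge2$ and $0<\varepsilon\le1$. Suppose that one of the following holds.*

(i) *For every fixed pair of rational polyhedral norms on $\mathbb R^d$, (GP) can be solved in time $O(n^{d+1-\varepsilon})$.*

(ii) *For every fixed pair of equal rational polyhedral norms on $\mathbb R^d$, (GP) can be solved in time $O(n^{d-\varepsilon})$.*

*Then, for every fixed $q$, weighted Max-q-SAT can be solved in time $O(2^{(1-\varepsilon/(2d+2))N})$.*

*Proof* Let $\kappa=d+1$ in case (i) and $\kappa=d$ in case (ii), and put $\beta=\varepsilon/(2\kappa)$. Choose a small $\beta_0>0$ and a large integer $\ell$ with $(1+\ell^{-1}\log_2\kappa)/(1-\beta_0)\le1+\beta$. Take $m$ and $H$ from Lemma 9, and put $B=\kappa2^\ell$. We use the coordinate forms $\xi_0,\dots,\xi_{\kappa-1}$ together with

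$$\lambda_a(\xi)=\sum_{i=0}^{\kappa-1}B^{ia}\xi_i,\qquad a=0,\dots,m-1.$$

These forms are pairwise nonproportional. They do not depend on $N$, and so neither do the resulting norms.

*Assignments.* Let $\mu=\lceil N/(\kappa\ell(m-|H|))\rceil$. Let $\Xi$ consist of the integers $\sum_{0\le\nu<\mu m}x_\nu B^\nu$ with digits $0\le x_\nu<2^\ell$ such that $x_\nu=0$ whenever $\nu\bmod m\in H$. A point of $\Xi^\kappa$ has at least $N$ free bits, and we give each variable its own bit. With $M=B^{(\mu+\kappa)m}$ we have

$$2^{N/\kappa}\le|\Xi|\le M=O(2^{(1+\beta)N/\kappa}).$$

*Clauses.* Let $\xi\in\Xi^\kappa$ have digits $x_{i,\nu}$, where digits outside the range are zero. No carries occur in $\lambda_a(\xi)$, and $0\le\lambda_a(\xi)<M$. Its digit in position $\nu+ia$ is

$$x_{i,\nu}+\sum_{i'\ne i}x_{i',\,\nu+(i-i')a}.\tag{8}$$

For each clause, apply Lemma 9 to the digit positions of its variables, and assign the clause to the resulting $a$. If a variable of the clause is stored in $x_{i,\nu}$, then the sum in (8) vanishes. Hence all variables of the clause can be read from $\lambda_a(\xi)$.

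For an integer $\tau\in[0,M]$, let $\varphi_a(\tau)$ be the weight of the clauses assigned to $a$ that are violated when their variables are read from $\tau$ in this way. Interpolate linearly, and extend by constants outside $[0,M]$. Let $w$ be the total clause weight, and give each coordinate form the penalty

$$2wB^{\kappa m}\min\{\operatorname{dist}(\tau,\Xi),\tfrac12\}.$$

All these functions are nonnegative and $M$-simple. On $\Xi^\kappa$ the resulting sum $\Phi$ is the violated weight, which is at most $w$.

*Other points.* If some coordinate of $\xi$ has distance at least $1/2$ from $\Xi$, then $\Phi(\xi)\ge w$. Otherwise round every coordinate to the nearest element of $\Xi$. The Lipschitz constants of the clause functions $\varphi_a$ add up to at most $w$, so the clause terms increase by at most $wB^{\kappa m}\sum_i\operatorname{dist}(\xi_i,\Xi)$. The penalties decrease by twice this amount. Thus $\Phi$ attains its minimum on $\Xi^\kappa$, and this minimum is the optimal value of the Max-q-SAT instance.

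*Time.* Theorem 5 produces an instance with $2^{N/\kappa}\le n=O(M)$ in time $MN^{O(1)}$. After scaling by a constant, its data are integers of $O(N)=O(\log n)$ bits. Since $\kappa-\varepsilon\ge1$, the total time is at most

$$M^{\kappa-\varepsilon}N^{O(1)}\le2^{(1+\beta)(1-2\beta)N}N^{O(1)}=O(2^{(1-\beta)N}).$$

As $\beta\ge\varepsilon/(2d+2)$, the claim follows. □

## 7 Conclusion

For fixed polyhedral norms in the plane, we have lowered the $O(n^4)$ bound of [9] to $O(n^3)$, and to $O(n^2\log^4n)$ for tangential pairs. Both methods work in every fixed dimension. Their exponents $d+1$ and $d$ match the worst-case number of components of the optimal set.

Three questions remain open. First, Theorem 7 concerns savings that are uniform over the norms. It does not exclude time $O(n^{3-\varepsilon})$ in the plane with $\varepsilon$ depending on the pair. Second, the tangential condition is sufficient for a near-quadratic planar algorithm, but we do not claim that it is necessary. Rectangles of a fixed aspect ratio other than one, with Manhattan distances, are a natural next case. Third, our exact algorithms rely on piecewise linearity and do not cover round norms.
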